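# Optimal influence-based community partition in the independent cascade model for every fixed K

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** Maximum $K$-Community Partition (MKCP) asks for a partition of a social network into $K$ communities that keeps as much influence as possible inside the communities. Lu et al. solved the case $K=2$ when the influence function $\sigma$ is super-modular and a subroutine evaluates it. Later exact algorithms also need super-modularity, which fails in the independent cascade (IC) model.

**Methods:** We replace super-modularity by an inequality on the nodes that lie on every live path between two users. It allows one optimal community to be recovered by deleting a bounded number of nodes and merging others at random.

**Results:** For every fixed $K$, given a subroutine for $\sigma$, MKCP in the IC model can be solved exactly in randomized polynomial time. The directed network and its edge probabilities are arbitrary. Without the subroutine, the lost influence can be minimized within a factor $1+\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.

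**Conclusions:** The IC model admits optimal community partition for any fixed number of communities, although its influence function is not super-modular.

**Keywords:** Influence propagation; Community partition; Independent cascade; Random contraction

## Background

### Motivation

Lu, Zhu, Li, Wu and Cheng [1] introduced MKCP. Their main theorem finds an optimal partition into two communities with $O(n^3)$ evaluations of $\sigma$, provided that $\sigma$ is super-modular. They verified this hypothesis for the linear threshold (LT) model and refuted it for the IC model, where they used their algorithm as a heuristic. They also proved NP-hardness in both models when $K$ is part of the input.

This leaves open the IC model with a fixed number of communities. We solve that case for every $K$.

### Related work

For super-modular $\sigma$, MKCP is the minimum $K$-partition problem for the submodular function $-\sigma$. Polynomial algorithms in the value-oracle model were given for $K=2$ by Queyranne [3], for $K=3$ by Okumoto et al. [4], for $K=4$ by Hirayama et al. [5], and recently for $K=5$ by Liu, Shi and Xu [6]. In the LT model, $\sigma$ is a sum over paths, so MKCP is a $K$-cut problem in an implicit hypergraph. Hypergraph $K$-cut is polynomial for every fixed $K$ [7,8]. None of these results applies to the IC model.

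The closest work on the IC model is by Ni et al. [9]. They showed that its objective is not submodular either, and gave an approximation whose ratio depends on the data. We know of no earlier exact polynomial algorithm for this model, even for $K=2$ with a subroutine for $\sigma$. Such a subroutine is a real assumption, here and in [1], because computing influence exactly is #P-hard [10].

We borrow several techniques. Random contraction comes from Karger and Stein [11], and for hypergraphs from [7]. Algorithm 1 uses the sampling device of Karp and Luby [12]. Lemma 2 uses the edge-splitting argument of van den Berg and Kesten [13]. Lemma 5 combines the minimax theorem with a small random net, as Alon and Kleitman [14] did in geometry. Lemma 1 uses the standard method of conditioning on a percolation cluster. It resembles the Kozma–Nitzan inequality for undirected percolation [15,16], which we do not use.

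### Our contribution

All results concern the IC model with $K$ fixed.

1. For a network with at most $K$ weakly connected components, we construct a polynomial list of partitions that contains any given optimal one with high probability. The construction never evaluates $\sigma$ (Theorem 1).
2. Given a subroutine for $\sigma$, we solve MKCP exactly on every network in randomized polynomial time (Theorem 2).
3. Without the subroutine, we give a fully polynomial randomized approximation scheme for the lost influence (Theorem 3).

### Paper organization

'Problem description' fixes the notation. 'Methods' presents and analyzes the algorithm. 'Results and discussion' derives the optimization results, and 'Conclusions' lists open questions.

## Problem description

1. A network is a simple directed graph $G=(V,E)$ with $n$ nodes and rational probabilities $w_e\in(0,1]$. Connectivity and components ignore directions. We write $S+u$ and $S-u$ for adding and removing a node.
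2. We use the live-edge form of the IC model [2]: each edge $e$ belongs to the *live* set $L$ independently with probability $w_e$. Let $p_Y(S,b)$ be the probability of a live path, possibly of length zero, from $S$ to $b$ with all nodes in $Y$. Then $\sigma(Y)=\sum_{a\ne b\in Y}p_Y(a,b)$.
3. A *trial* is a triple $\omega=(a,b,L)$ with distinct *ends* $a,b$. Its *weight* $\mu(\omega)$ is the probability of $L$. Its *routes* are the simple live paths from $a$ to $b$. Let $R(Y)$ be the set of trials with a route in $Y$, so that $\sigma(Y)=\mu(R(Y))$.
4. A node $u$ is *$Y$-pivotal* for $\omega$ if $\omega\in R(Y)\setminus R(Y-u)$. Let $P_Y(\omega)$ be the set of these nodes. It contains both ends if $\omega\in R(Y)$ and is empty otherwise. The trials for which $u$ is $Y$-pivotal have weight $\pi_Y(u)=\sigma(Y)-\sigma(Y-u)$.
5. For $C\subseteq Y$, let $d_Y(C)$ be the weight of the trials in $R(Y)$ with exactly one end in $C$. Put $\ell_Y(C)=\sigma(Y)-\sigma(C)-\sigma(Y\setminus C)$.

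**Definition 1** (MKCP [1])**.** Given $G$ and $2\le K\le n$, find a partition $\mathcal P=(V_1,\dots,V_K)$ of $V$ into nonempty communities that maximizes $f(\mathcal P)=\sum_l\sigma(V_l)$.

The partition *retains* the trials in $\bigcup_lR(V_l)$, and its *loss* is $\sigma(V)-f(\mathcal P)$. An arithmetic operation, or a coin toss with a given rational bias, counts as one step.

## Methods

### Algorithm for MKCP in the IC model

If a partition retains a trial, then all $V$-pivotal nodes of that trial lie in one community. This suggests sampling trials and merging their pivotal nodes. There are two obstacles. The lost trials may outweigh those that hold a node in its community. Also, a group of nodes may be indispensable although none of them is pivotal. We overcome both after deleting a suitable set of boundedly many nodes, which the algorithm finds by enumeration.

We use the following constants, which depend only on $K$:

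$$B=4K^2+3,\quad \Gamma=4KB^2,\quad \Lambda=16K^2\Gamma,\quad \xi=\frac1{2\Lambda^2},\quad t=\Big\lceil\frac2\xi\ln\frac{5K}{\xi^3}\Big\rceil,$$

$$\delta=\frac1{8K(\Lambda+1)},\qquad M=\frac2\delta+K,\qquad \eta=\frac{\delta}{2(\Lambda+1)^2}.$$

Let $r=\lceil(4/\eta)\ln n\rceil$ and
$$\Theta=\{2^hw_e:\ e\in E,\ h\in\mathbb Z,\ 1\le 2^h\le2(\Lambda+1)^2n^4\}.$$
Fix an order on the edges.

**Algorithm 1** DRAW$(\theta)$

1. Choose $(a,b,x,y)\in V^4$ uniformly. Return nothing unless $a\ne b$ and $e=(x,y)$ is an edge with $w_e\le\theta$.
2. With probability $1-w_e/\theta$, return nothing.
3. Sample $L$ conditioned on $e\in L$. Return $(a,b,L)$ if $e$ is the first live edge of probability at most $\theta$. Otherwise return nothing.

Every trial $\omega$ with a live edge of probability at most $\theta$ is returned with probability

$$\mu(\omega)/(n^4\theta),\tag{1}$$

and no other trial is returned.

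**Algorithm 2** LIST$(G,K,N)$

1. If $K=1$, return the partition $(V)$. Otherwise let $\mathcal A$ consist of all singletons.
2. For each $X\subseteq V$ with $|V\setminus X|\le K(t+1)$, add the components of $G[X]$ to $\mathcal A$.
3. For each such $X$, each $X'\subseteq X$ with $|X\setminus X'|\le1$, and all $\theta,\theta'\in\Theta$, make $2N\cdot16^r$ independent runs of the following.
   - (a) Make each node of $X$ a cluster. Merge clusters along all edges of $G[X]$ with $w_e>\min(\theta,\theta')$.
   - (b) Perform $r$ rounds. In each round, call DRAW$(\theta)$ $n^4$ times, and for each returned $\omega$ merge the clusters meeting $P_X(\omega)$. Then do the same with DRAW$(\theta')$ and $P_{X'}(\omega)$.
   - (c) Add every nonempty union of at most $2M+2$ clusters to $\mathcal A$.
4. Return all $(A,\mathcal P)$ with $A\in\mathcal A$, $|V\setminus A|\ge K-1$ and $\mathcal P\in\mathrm{LIST}(G-A,K-1,N)$.

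The numbers $Kt$, $M$ and $1/\eta$ are $O(K^{22})$, and the recursion has depth $K$. For $N=2n$, the running time is therefore $n^{O(K^{23})}$.

**Theorem 1.** *Let $G$ be an IC network with at most $K$ components, and let $\mathcal P$ be any optimal solution of MKCP. Then $\mathrm{LIST}(G,K,2n)$ contains $\mathcal P$ with probability at least $1-e^{-n}$.*

The rest of this section proves Theorem 1.

### Inequalities for pivotal nodes

The first lemma takes the place of super-modularity.

**Lemma 1.** *Let $Z,C\subseteq Y\subseteq X$ and $j\in X$. Suppose that each node of $Z$ is $Y$-pivotal for trials of total weight at least $\tau$ that have both ends in $C$. Then*

$$\tau\,p_X(Z,j)\le\Big(\sum_{b\in C}p_Y(Z,b)\Big)\Big(\sum_{a\in C}p_X(a,j)\Big).$$

*Proof.* Let $D$ be the set of nodes with a live path to $j$ in $X$. Let $D'$ be the corresponding set for an independent copy of $L$. Reachability below refers to $L$. For fixed $U\subseteq Y_0\subseteq X$ and any node $a$, we claim that

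$$\Pr(a\text{ reaches }U\text{ in }Y_0\text{ but not in }Y_0\setminus D')\le p_X(a,j).\tag{2}$$

The event $D=D_0$ depends only on edges with head in $D_0$, so it is independent of the edges inside $Y_0\setminus D_0$. Hence $a$ reaches $U$ in $Y_0\setminus D$ with the same probability as in $Y_0\setminus D'$. We may thus replace $D'$ by $D$ in (2). The resulting event implies $a\in D$, which proves (2).

Now fix distinct $a,b\in C$ and let $\omega=(a,b,L)$. We show that

$$\Pr\big(P_Y(\omega)\cap Z\cap D'\ne\emptyset\big)\le p_Y(Z,b)\,p_X(a,j).\tag{3}$$

If $b\in Z$, put $W=\emptyset$ and $U=\{b\}$. Otherwise let $W$ be the set of nodes reaching $b$ in $Y\setminus Z$, and let $U$ be the set of nodes of $Z$ with a live edge into $W$. In both cases $\Pr(U\ne\emptyset)=p_Y(Z,b)$. Conditioning on $(W,U)$ affects only edges with head in $W$.

Suppose that $v\in P_Y(\omega)\cap Z\cap D'$. Then $a\notin W$. A live path in $Y$ can enter $W$ only from $U$, so $a$ reaches $U$ in $Y\setminus W$. Every simple live path from $a$ to $U$ in $Y\setminus W$ extends through $W$ to a route. It therefore contains $v$ and meets $D'$. Applying (2) with $Y_0=Y\setminus W$, conditionally on $(W,U)$, gives (3).

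Sum (3) over $a$ and $b$. Conditionally on any $D'$ that meets $Z$, the left sides add up to at least $\tau$. Finally, $D'$ meets $Z$ with probability $p_X(Z,j)$. □

The next lemma bounds the influence that can pass through a set by a quadratic function of the influence that starts or ends there.

**Lemma 2.** *Let $C\subseteq X$, and suppose $\pi_C(v)\ge\tau>0$ for all $v\in C$. The trials with both ends outside $C$ and a route in $X$ meeting $C$ have weight at most $d_X(C)^2/\tau$.*

*Proof.* Fix ends $i,j\in X\setminus C$ and an independent copy $L'$ of $L$. For $H\subseteq E$, let $\mathcal E_H$ be the event that, for some $z\in C$, there are two paths in $X$ that share no edge outside $H$:

- an $L$-live path from $i$ to $z$ whose only node in $C$ is $z$;
- a path from $z$ to $j$ that is live in $L'$ on $H$ and in $L$ elsewhere.

A route in $X$ meeting $C$ implies $\mathcal E_\emptyset$.

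Adding an edge $e$ to $H$ cannot decrease $\Pr(\mathcal E_H)$. To see this, fix both copies of all other edges. If $\mathcal E_H$ holds without $e$, so does $\mathcal E_{H+e}$. If it holds only when $e\in L$, then exactly one of two witnessing paths uses $e$. In that case $\mathcal E_{H+e}$ holds whenever the copy of $e$ used by that path is live, which has probability $w_e$.

Let $Z_i$ be the set of nodes $z\in C$ for which the first path exists. We have shown that $\Pr(\mathcal E_\emptyset)\le\Pr(\mathcal E_E)=\mathbb E\,p_X(Z_i,j)$. Since $Z_i$ is independent of the edges inside $C$, we have $\mathbb E\,p_C(Z_i,b)\le p_X(i,b)$ for $b\in C$. Lemma 1 with $Y=C$ now gives

$$\tau\Pr(\mathcal E_\emptyset)\le\Big(\sum_{b\in C}p_X(i,b)\Big)\Big(\sum_{a\in C}p_X(a,j)\Big).$$

Sum over $i$ and $j$. □

**Lemma 3.** *Split $Y$ into the two sides $C$ and $Y\setminus C$. Suppose that each node of $Y$ is $Y$-pivotal for trials of total weight at least $\tau>0$ with both ends on its own side. If $d_Y(C)\le\tau/4$, then $\ell_Y(C)\le2d_Y(C)$.*

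*Proof.* For a set $Z$ contained in one side $S$, define

$$\alpha(Z)=\sum_{b\in S}p_Y(Z,b),\qquad\alpha_0(Z)=\sum_{b\in S}p_S(Z,b),\qquad\beta(Z)=\sum_{b\in Y\setminus S}p_Y(Z,b).$$

Lemma 1 with $X=Y$ and ends in $S$, summed over $j\in Y\setminus S$, gives $\beta\le\alpha/4$.

Let $W$ be the set reached from $Z$ in $S$. Let $Z^+\subseteq Y\setminus S$ be the set of heads of live edges of $G[Y]$ leaving $W$. Define the positive linear operator $(\Phi h)(Z)=\mathbb E\,h(Z^+)$.

Conditioning on $(W,Z^+)$ affects only edges with tail in $W$. A node outside $W$ is reached from $Z$ in $Y$ exactly when it is reached from $Z^+$ in $Y\setminus W$. Hence $\alpha\le\alpha_0+\Phi\beta$ and $\Phi\alpha_0\le\beta$. It follows that

$$\Phi\beta\le\tfrac14\Phi\alpha\le\tfrac14(\beta+\Phi^2\beta).$$

The bounded nonnegative sequence $x_m=(\Phi^m\beta)(Z)$ therefore satisfies $x_{m+1}\le(x_m+x_{m+2})/4$. Every term after $x_0$ is at most half the supremum, so the supremum equals $x_0$. Thus $\alpha-\alpha_0\le\Phi\beta\le\beta/2$, and

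$$\ell_Y(C)=\sum_{i\in Y}(\alpha-\alpha_0+\beta)(\{i\})\le\tfrac32d_Y(C).\qquad\square$$

### Choosing the nodes to delete

For $\omega\in R(A)$, we say that a set $Q\subseteq V\setminus A$ *exposes* $u$ if $u\in P_{V\setminus Q}(\omega)$. An exposed node is $A$-pivotal. The point of the next lemma is that $t$ does not depend on $n$.

**Lemma 4.** *Fix $\omega\in R(A)$ and a distribution $\nu$ on subsets of $V\setminus A$ of size at most $K$. Let $U$ be the set of nodes exposed with probability at least $\xi$. With probability at least $1-\xi$, each node of $U$ is exposed by at least one of $t$ independent draws from $\nu$.*

*Proof.* Fix a route $\rho$ in $A$. The nodes of $U$ lie on $\rho$, say in the order $u_1,\dots,u_m$.

Fix $Q$, and let $x_0,\dots,x_q$ be the nodes it exposes, in their order on $\rho$. Thus $x_0$ and $x_q$ are the ends. Every route avoiding $Q$ visits these nodes in this order, since otherwise it could be spliced with $\rho$ to skip one of them.

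Let $S_h$ be the set of nodes occurring strictly between $x_{h-1}$ and $x_h$ on some route avoiding $Q$. These sets are disjoint. Indeed, a node in $S_h\cap S_{h'}$ with $h<h'$ would give a live walk between the ends avoiding $Q+x_h$.

Suppose that $u\in U$ lies in the gap of $\rho$ strictly between $x_{h-1}$ and $x_h$. Take a route avoiding $Q+u$, and substitute its segment from $x_{h-1}$ to $x_h$ into $\rho$. The resulting walk avoids $u$, and all its nodes outside $A$ lie in $S_h$. Hence every set that exposes $u$ meets $S_h$, so a draw from $\nu$ meets $S_h$ with probability at least $\xi$.

A draw meets at most $K$ of the sets $S_h$, so at most $K/\xi$ gaps contain nodes of $U$. Consequently, for every $Q$, the truth value of "$Q$ exposes $u_i$" changes at most $2K/\xi$ times as $i$ increases.

Let $c_i$ be the probability of a change between $i$ and $i+1$. Then $\sum_ic_i\le2K/\xi$. Group the indices $i$ by the value of $\lfloor(2/\xi)\sum_{i'<i}c_{i'}\rfloor$. This gives at most $5K/\xi^2$ intervals, each containing a change with probability less than $\xi/2$. One draw thus exposes all of a given interval with probability at least $\xi/2$. The failure probability is at most $(5K/\xi^2)e^{-\xi t/2}\le\xi$. □

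**Definition 2.** Let $A\subseteq X$ and $X'\subseteq X$. A trial $\omega$ *ties* $u\in A$ if $u\in P_A(\omega)$ and $u\in P_Y(\omega)\subseteq A$ for some $Y\in\{X,X'\}$. Let $\mathcal F$ be the set of trials in $R(X)\setminus R(A)$ with at least one end in $A$, and put $\varphi=\mu(\mathcal F)$.

**Lemma 5.** *Let $(V_1,\dots,V_K)$ be optimal, with every community connected and of size at least two. There are a community $A$, sets $X\supseteq A$ and $X'\subseteq X$, and a number $\tau>0$ such that:*

1. *$|V\setminus X|\le K(t+1)$ and $|X\setminus X'|\le1$;*
2. *$\varphi\le\Lambda\tau$ and $\sigma(A)-\sigma(A\cap X')\le\Lambda\tau$;*
3. *each node of $A$ is tied by trials of total weight at least $\tau$;*
4. *$w_e/\Lambda\le\tau\le n^4w_e$ for some edge $e$.*

*Proof.* For $Z\subseteq V$, put

$$g_l(Z)=\mu\big(R(V_l)\setminus R(V\setminus Z)\big),\qquad g(Z)=\sum_lg_l(Z).$$

Thus $g(Z)$ is the retained weight destroyed by deleting $Z$. Let $F(Z)$ be the weight of the trials in $R(V\setminus Z)$ that are not retained. The function $g$ is nondecreasing and $F$ is nonincreasing.

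Let $y_l\in V_l$ minimize $\pi_{V_l}$, and call the minimum $\tau_l$. It is positive, because every node has an edge inside its community.

A *transversal* is a set $Z=\{z_1,\dots,z_K\}$ with $z_l\in V_l$. Write $Z^l=Z-z_l$. Every transversal has the following properties.

- **(T1)** $g_l(Z)\le\pi_{V_l}(z_l)$. A route in $V_l-z_l$ avoids $Z$.
- **(T2)** $F(Z^l)\le g(Z^l)\le g(Z)$. Otherwise the $K-1$ singletons of $Z^l$, together with $V\setminus Z^l$, would form a better partition.
- **(T3)** The trials with both ends outside $V_l$ and a route in $V\setminus Z^l$ meeting $V_l$ have weight at most $g(Z)^2/\tau_l$. This follows from Lemma 2 and (T2), since $d_{V\setminus Z^l}(V_l)\le F(Z^l)$.
- **(T4)** If $z_l$ is replaced by another node of $V_l$, the increases among the $g_j$ with $j\ne l$ total at most $g(Z)^2/\tau_l$. Each newly destroyed trial of another community is counted in (T3).

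*The scale.* Number the communities so that $\tau_1\le\dots\le\tau_K$. For $0\le k<K$, let $s_k$ be the minimum of $g$ over transversals containing $y_1,\dots,y_k$. The sequence $s_k$ is nondecreasing, and $s_{K-1}\le K\tau_K$ by (T1). Hence there is a least $k$ with $\tau_{k+1}\ge s_k/(4K)$. Put $s=s_k$, let $Z_*$ attain this minimum, and set

$$\tau=s/(16K^2),\qquad\text{so that}\qquad\Lambda\tau=\Gamma s.$$

Call $l$ *light* if $l\le k$. Light indices satisfy $\tau_l<s/(4K)$, and all others satisfy $\tau_l\ge s/(4K)$. Call a non-light index *heavy* if $\tau_l\ge\Gamma s$, and *middle* otherwise.

Among the edges that lie inside a community and touch $Z_*$, let $e$ have the largest probability. The trials whose ends are the tail and head of $e$, with $e$ live, are counted by $g(Z_*)$. Conversely, every trial counted by $g(Z_*)$ has a live edge of this kind. Hence $w_e\le s\le n^4w_e$, which proves item 4.

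*Case 1: some transversal $Z$ with $g(Z)\le Bs$ and some index $l$ satisfy $g_l(Z^l+u)\ge s/(4K)$ for all $u\in V_l$.*

Take $A=V_l$ and $X=X'=V\setminus Z^l$. The trials counted by $g_l(Z^l+u)$ tie $u$. Moreover $\varphi\le F(Z^l)\le Bs\le\Lambda\tau$. All four items hold.

*Case 2: Case 1 does not apply.*

Call a transversal *standard* if it agrees with $Z_*$ on all light and heavy communities.

**Claim.** Every standard $Z$ has a middle index $l$ with $g_l(Z)\ge s/(4K)$.

Suppose not. Then, using (T1), $g_l(Z)<s/(4K)$ for every light or middle $l$. A trial retained in a heavy community and destroyed by $Z$ is either destroyed by $Z_*$, or has a route avoiding $Z_*$ that meets a middle community. By (T3) for $Z_*$, such trials have weight at most $s+4K^2s$. Hence $g(Z)\le(B-1)s$.

Process the heavy indices one at a time. As long as $g(Z)\le Bs$, the failure of Case 1 lets us replace $z_l$ so that $g_l$ becomes less than $s/(4K)$. By (T4), the other terms increase by at most $B^2s/\Gamma=s/(4K)$ in total. Each step raises $g$ by less than $s/(2K)$, so $g(Z)\le Bs$ throughout.

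Every $g_l$ was below $s/(4K)$ either initially or just after its own replacement. All later increases total at most $s/4$. The final transversal therefore has $g<s$. It contains $y_1,\dots,y_k$, contrary to the definition of $s$. This proves the claim.

*A distribution on deletions.* For each middle $l$, consider the following zero-sum game. One player picks $Q=Z^l$ for some standard $Z$, and the other picks $u\in V_l$. The first player receives 1 if $g_l(Q+u)\ge s/(4K)$, and 0 otherwise.

One of these games has value at least $1/K$. Otherwise, by the minimax theorem, each middle $V_l$ carries a distribution against which every $Q$ wins with probability less than $1/K$. Draw the middle nodes independently from these distributions. By the union bound, some outcome is a standard transversal violating the claim.

Fix such an $l$ and an optimal strategy $\nu$ of the first player, and put $A=V_l$. For $\omega\in R(A)$, let $q(\omega,u)$ be the probability that a draw from $\nu$ exposes $u$. For all $u\in A$,

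$$\sum_{\omega\in R(A)}\mu(\omega)\,q(\omega,u)=\mathbb E\,g_l(Q+u)\ge\frac{s}{4K^2}=4\tau.\tag{4}$$

*The sets $X$ and $X'$.* Let $Z_0=Z_*^l+y_l$. By (T1) and (T4),
$$g(Z_0)\le s+\Gamma s+4Ks\le2\Gamma s.$$
Let $\mathcal L$ consist of the trials in $R(A)$ for which $y_l$ is $A$-pivotal, together with those in $R(A)$ having a route that avoids $Z_0$ and meets a non-light community other than $A$. By (T3),

$$\mu(\mathcal L)\le\Gamma s+16K^2\Gamma^2s\le2\Lambda^2\tau=\tau/\xi.$$

By Lemma 4 and averaging, we can fix $Q_1,\dots,Q_t$ in the support of $\nu$ with the following property. Apart from *exceptional* trials of total weight at most $\tau$, whenever $\omega\in\mathcal L$ and $q(\omega,u)\ge\xi$, some $Q_i$ exposes $u$. Set

$$X=V\setminus(Z_*^l\cup Q_1\cup\dots\cup Q_t),\qquad X'=X-y_l.$$

Item 1 is immediate. Item 2 holds because $\varphi\le F(Z_*^l)\le s$ and $\pi_A(y_l)<\Gamma s$.

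For item 3, fix $u\in A$ and $\omega\in R(A)$ with $q(\omega,u)>0$. Then $u\in P_A(\omega)$.

- Suppose $\omega\notin\mathcal L$. Then $\omega$ has a route in $A-y_l$. Each route in $X'$ avoids $Z_0$, hence avoids all non-light communities other than $A$, and hence avoids every $Q$ in the support of $\nu$. It must therefore contain $u$. So $u\in P_{X'}(\omega)\subseteq A$.
- Suppose $\omega\in\mathcal L$ is not exceptional and $q(\omega,u)\ge\xi$. Then some $Q_i$ exposes $u$, so $u\in P_X(\omega)\subseteq A$.

In both cases $\omega$ ties $u$. The remaining trials contribute at most $\tau+\xi\mu(\mathcal L)\le2\tau$ to (4). The trials that tie $u$ thus have weight at least $2\tau$. □

### Analysis of the merging process

Fix $A,X,X',\tau$ as in Lemma 5. For $C\subseteq A$ and $Y\in\{X,X'\}$, let $e_Y(C)$ be the weight of the trials for which $P_Y(\omega)$ lies in $A$ and meets both $C$ and $A\setminus C$. Call a nonempty set $C\subseteq A$ *loose* if $e_X(C)\le\delta\varphi$ and $e_{X'}(C)\le\delta\tau$.

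**Lemma 6.** *If $\varphi>0$, there are no $M$ pairwise disjoint loose sets.*

*Proof.* Suppose there are. A trial has two ends, so at most $2/\delta$ of these sets contain an end of trials in $\mathcal F$ of total weight exceeding $\delta\varphi$. Choose $C_1,\dots,C_{K-1}$ among the others, and let $C$ be any one of them.

A trial in $R(A)$ with exactly one end in $C$ is counted by $e_X(C)$. Hence
$$d_A(C)\le\delta\varphi\le\tau/8,\qquad d_X(C)\le2\delta\varphi.$$

Consider the split of $A$ into $C$ and $A\setminus C$. If a trial ties $u$ and has an end on the side opposite to $u$, it is counted by $e_X(C)$ or $e_{X'}(C)$. These two weights total at most $\delta(\Lambda+1)\tau\le\tau/8$. So Lemma 3 applies in $A$ with $\tau/2$ in place of $\tau$, and gives

$$\ell_A(C)\le2\delta\varphi\le\tau/4.$$

A trial with both ends in $C$ for which $u$ is $A$-pivotal either has $u$ as a $C$-pivotal node or is counted by $\ell_A(C)$. Therefore $\pi_C(u)\ge\tau/4$ for all $u\in C$. By Lemma 2, the trials with both ends outside $C$ and a route in $X$ meeting $C$ have weight at most $16\delta^2\varphi^2/\tau\le2\delta\varphi$.

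Now form the partition $(C_1,\dots,C_{K-1},V\setminus\bigcup_iC_i)$. It retains all trials retained in the original communities other than $A$. A trial of $R(A)\cup\mathcal F$ that it fails to retain belongs, for some $i$, to one of three classes:

- trials of $\mathcal F$ with an end in $C_i$, of weight at most $\delta\varphi$;
- trials counted by $\ell_A(C_i)$, of weight at most $2\delta\varphi$;
- trials with both ends outside $C_i$ and a route in $X$ meeting $C_i$, of weight at most $2\delta\varphi$.

The original partition retains no trial of $\mathcal F$. So the objective increases by at least $\varphi-5K\delta\varphi>0$, contradicting optimality. □

*Proof of Theorem 1.* Every community of $\mathcal P$ is connected. Otherwise we could split one at no cost. Since $G$ has at most $K$ components, an edge would join two of the resulting $K+1$ sets, and merging those two would strictly increase the objective.

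For any community $A$, it follows that $G-A$ has at most $K-1$ components. The other communities form an optimal partition of $G-A$. It therefore suffices to show that $\mathcal A$ contains some community of $\mathcal P$ with probability at least $1-e^{-N}$. The total failure probability of the recursion is then at most $Ke^{-2n}\le e^{-n}$.

A singleton community is found in step 1. If there is none, take $A,X,X',\tau$ from Lemma 5. If no edge joins $A$ and $X\setminus A$, then $A$ is found in step 2. Otherwise let $e$ be such an edge of largest probability. Every trial of $\mathcal F$ has such an edge live, and so $w_e\le\varphi\le n^4w_e$. Together with item 4 of Lemma 5, this shows that $\Theta$ contains values with

$$(\Lambda+1)\varphi\le\theta\le2(\Lambda+1)\varphi,\qquad(\Lambda+1)^2\tau\le\theta'\le2(\Lambda+1)^2\tau.$$

Consider one run with these parameters.

*The probability of no wrong merge.* Since $\min(\theta,\theta')\ge\varphi$, step 3(a) does not merge $A$ with $X\setminus A$. Call a draw *bad* if the pivotal set used for it meets both $A$ and $X\setminus A$.

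A trial that is bad for $P_X$ either lies in $\mathcal F$, or has both ends outside $A$ and a route in $X$ meeting $A$. Item 3 gives $\pi_A(u)\ge\tau$ on $A$, and $d_X(A)\le\varphi$. By Lemma 2, these two classes have weight at most
$$\varphi+\varphi^2/\tau\le(\Lambda+1)\varphi\le\theta.$$
A trial that is bad for $P_{X'}$ lies in one of the same two classes or in $R(A)\setminus R(A\cap X')$. These trials have weight at most $(\Lambda+1)\varphi+\Lambda\tau\le\theta'$.

By (1), each draw is bad with probability at most $n^{-4}$. So no draw is bad with probability at least $(1-n^{-4})^{2rn^4}\ge16^{-r}$. Condition on this event. The draws remain independent, no outcome that is not bad becomes less likely, and $A$ is always a union of clusters.

*Progress.* Suppose that $A$ consists of $m$ clusters at the start of a round. By Lemma 6, at least $m-M$ of them are not loose. Such a cluster $C$ has $e_X(C)\ge\eta\theta$ or $e_{X'}(C)\ge\eta\theta'$.

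Each trial counted here has a route in $X$ through two clusters, and thus has a live edge of probability at most $\min(\theta,\theta')$. By (1), $C$ takes part in a merge during the round with probability at least $1-e^{-\eta}\ge\eta/2$.

The number of clusters drops by at least half the number that take part in merges. So the new number $m'$ satisfies

$$\mathbb E[m']-M\le(1-\eta/4)(m-M).$$

After $r$ rounds, the expected number of clusters in $A$ is at most $M+1$. By Markov's inequality, it is at most $2M+2$ with probability at least $1/2$, and then step 3(c) lists $A$.

One run therefore succeeds with probability at least $16^{-r}/2$. All $2N\cdot16^r$ runs fail with probability at most $e^{-N}$. □

## Results and discussion

### Exact optimization

**Theorem 2.** *Fix $K\ge2$. Given any IC network and a subroutine that evaluates $\sigma$ exactly, a randomized algorithm finds an optimal solution of MKCP with probability at least $1-e^{-n}$. It uses $n^{O(K^{23})}$ steps and evaluations.*

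*Proof.* If $G$ has at least $K$ components, grouping them into $K$ communities gives loss zero. Otherwise evaluate every partition in the list of Theorem 1 and return the best. □

When every $w_e$ equals 1, $\sigma$ counts reachable pairs and graph search supplies the subroutine. Hence, for fixed $K$, a digraph can be split into $K$ nonempty induced subgraphs with the largest total number of reachable pairs in randomized polynomial time.

**Corollary 1.** *An IC network with at most $K$ components has at most $n^{O(K^{23})}$ optimal $K$-partitions.*

*Proof.* The list has at most that length, and it contains each optimal partition with probability greater than $1/2$. □

### Optimization without a subroutine

The next guarantee is relative to the minimum loss, which can be exponentially smaller than $\sigma(V)$.

**Theorem 3.** *Fix $K\ge2$. Given any IC network and $0<\varepsilon\le1$, a randomized algorithm finds a $K$-partition whose loss is at most $1+\varepsilon$ times the minimum, with probability at least $1-2e^{-n}$. It takes $n^{O(K^{23})}\varepsilon^{-2}$ steps and does not evaluate $\sigma$.*

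*Proof.* We may assume that $G$ has fewer than $K$ components. For each listed partition, let $\theta$ be the largest probability of an edge between different communities. Its loss $\lambda$ is at least $\theta$. Every trial of $R(V)$ that it does not retain has a live edge between communities. By (1), DRAW$(\theta)$ returns such a trial with probability $\lambda/(n^4\theta)\ge n^{-4}$.

Let $J$ be the length of the list. By the Chernoff bound, $O(n^4\varepsilon^{-2}(n+\log J))$ draws per partition estimate all losses within a factor $1\pm\varepsilon/3$, with probability at least $1-e^{-n}$. Return the partition with the least estimate. The claim follows from Theorem 1 and $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. □

## Conclusions

The optimality theorem of [1] requires two communities and a super-modular influence function. We have shown that in the IC model, with the same access to $\sigma$, an optimal partition can be found in randomized polynomial time for every fixed number of communities.

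The exponent is large and has not been optimized, so the algorithm is not practical. The proof uses the independence of the edges and makes no claim about other propagation models. It remains open whether the algorithm can be made deterministic, whether the exponent can be reduced to $O(K)$, and whether the result extends to the triggering models of [2].
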